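\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{Sharp Identification Bounds for the Lower Dimensional Linear Equation Approach to the M-Tensor Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li, Chen and Guan solve the complementarity problem with a strong M-tensor by lower dimensional linear systems whose index set stops changing after finitely many iterations. We determine how many. Let $\gamma$ be the diagonal dominance gap of the scaled tensor, $\beta$ an upper bound for the right hand side and $\alpha$ a lower bound for the steps. Let $\delta_i$ be the decrease of the right hand side that removes $i$ from the support of the least solution. We show that this support is identified within $9(\alpha\gamma)^{-1}\sum_i\sqrt{\beta/\delta_i}$ iterations. The proof also gives a uniform $O(k^{-2})$ backward error and a polynomial expected identification time for a randomly perturbed right hand side. All three bounds are sharp up to absolute constants for every order $m\ge3$. Finally, for fixed $m\ge 3$, dimension $n$ and integer data bounded by a sufficiently large $H$, the worst identification time is $H^{2^{\Theta(n)}}$, even when $\gamma=1/2$.

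\medskip\noindent
\textbf{Keywords} M-tensor complementarity problem $\cdot$ index set identification $\cdot$ monotone convergence $\cdot$ iteration complexity

\noindent
\textbf{Mathematics Subject Classification} 15A69 $\cdot$ 65K10 $\cdot$ 90C33
\end{abstract}

\section{Introduction}

The tensor complementarity problem (TCP) carries the linear complementarity problem over to homogeneous polynomial mappings. For a tensor $\cA$ of order $m$ and dimension $n$ and a vector $b\in\mathbb R^n$, it asks for an $x$ such that
\begin{equation}\label{tcp}
x\ge0,\qquad F(x)=\cA x^{m-1}-b\ge0,\qquad x^TF(x)=0.
\end{equation}
When $\cA$ is a strong M-tensor we speak of an M-TCP. Such a problem may have several solutions, but it has a least one, which is also a sparsest one \cite{LQX}.

A natural way to compute the least solution is to enlarge an estimate of its support step by step. For $m=2$ this is Chandrasekaran's method \cite{Ch}, which solves at most $n$ linear systems. Xie, Li and Xu \cite{XLX} gave a tensor version whose subproblems are tensor equations. Guan and Li \cite{GL} obtained linear subproblems, at the price of a feasible starting point. Li, Chen and Guan \cite{LCG} then proposed two methods that can start from zero and solve one linear system per iteration, on the index set $I_k=\{i\mid F_i(x^{(k)})<0\}$. They proved that these sets increase and are therefore constant from some iteration $\bar k$ on. From that moment the coefficient matrix is fixed and the support of the limit is known.

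In this paper we ask how large $\bar k$ can be. The set $I_k$ changes at most $n$ times, but it may rest for a long time between two changes, and \cite{LCG} gives no estimate of this time. The closest result we know is due to Guo \cite[Theorem 11]{Guo}: if $b\ge0$, splitting iterations started from zero reach their final zero pattern within $n$ steps. In that case the pattern depends only on the positions of the nonzero data. The linear convergence results in \cite{Guo,LGW} are asymptotic and need additional conditions. For the proximal gradient method on strongly convex problems, Nutini, Schmidt and Hare \cite{NSH} bound the identification time by means of a global linear rate. Diagonal dominance does not make the iteration considered here a contraction when $m\ge3$, and we know of no earlier bound for $\bar k$ when $b$ has mixed signs.

With the parameters described in the abstract and defined in Section~\ref{sec:upper}, our results are the following.
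\begin{itemize}
\item Both methods of \cite{LCG} satisfy $\bar k\le 9(\alpha\gamma)^{-1}\sum_i\sqrt{\beta/\delta_i}$. The bound is independent of $m$ and needs no strict complementarity. The $k$th iterate lies between the least solutions for $b$ and for a right hand side at distance $81n^2\beta/(\alpha\gamma k)^2$ from $b$.
\item After a random shift of $b$ of size $\sigma$, the expectation of $\bar k$ is at most $18n(\alpha\gamma)^{-1}\sqrt{\beta/\sigma}$.
\item For every $m\ge3$ these bounds are attained up to absolute constants, in all parameters simultaneously.
\item For every $m\ge3$, $\bar k$ can be doubly exponential in $n$ for strictly diagonally dominant tensors with bounded integer data, whatever steps are chosen. It is never more than doubly exponential if the steps are bounded away from zero.
\end{itemize}

A delay of order $\delta^{-1/2}$ is familiar for a scalar iteration near a tangency \cite{PM}. Our upper bound says that a nonnegative tensor cannot produce anything slower, in any dimension or order. It rests on a strengthened concavity property of such tensors (Lemma~\ref{lem:concave}). Doubly exponential iteration counts are known for reachability games \cite{HIM}, and repeated squaring is the usual source of doubly exponentially small numbers in monotone polynomial systems \cite{EY,SEY}. We borrow that idea. Squaring is not directly available in an M-TCP, whose fixed point form is built from concave functions, and we obtain it from an algebraic identity.

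The paper is organized as follows. Section~\ref{sec:upper} describes the method and proves the upper bounds. Section~\ref{sec:sharp} shows that they are sharp. Section~\ref{sec:int} deals with integer data.

We end this section with some notation. We put $[n]=\{1,\dots,n\}$ and $d=m-1$. The vector of ones is $\one$, the identity matrix is $E$ and the identity tensor is $\mathcal I$. Vector inequalities, maxima and powers $x^{[t]}$ are componentwise. For $I\subseteq[n]$, $x_I$ is a subvector and $A_I$ a principal submatrix. The real tensors of order $m$ and dimension $n$ form the set $\mathcal T(m,n)$, and $(\cA x^{m-1})_i=\sum a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m}$.

\section{An Upper Bound for the Identification Time}\label{sec:upper}

We begin with the concepts that will be needed.

\begin{definition}
Let $\cA\in\mathcal T(m,n)$.
\begin{itemize}
\item $\cA$ is a \emph{strong M-tensor} if its off-diagonal entries are nonpositive and $\cA\xi^{m-1}>0$ for some $\xi>0$. This is equivalent to the usual spectral definition \cite{DQW}.
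\item For $\gamma\in(0,1)$, $\cA$ is \emph{$\gamma$-dominant} if $\cA=\mathcal I-\cB$ with $\cB\ge0$ and $\cB\one^{m-1}\le(1-\gamma)\one$.
\item The \emph{majorization matrix} of $\cA$ is $A=(a_{ij\dots j})\in\mathbb R^{n\times n}$.
\end{itemize}
\end{definition}

Given a strong M-tensor and $\xi$ as above, substitute $x_j=\xi_j\tilde x_j$ in (\ref{tcp}) and divide $F_i$ by $\lambda_i=a_{i\dots i}\xi_i^d$. The new tensor is $\gamma$-dominant for every $\gamma\in(0,1)$ with
\begin{equation}\label{scale}
\gamma\le\min_i\,(\cA\xi^{m-1})_i/\lambda_i .
\end{equation}
The method below commutes with positive diagonal scalings of the rows and the variables, so its index sets are not affected. We therefore assume in this section that $\cA=\mathcal I-\cB$ is $\gamma$-dominant. We also fix $\beta>0$ with $b\le\beta\one$.

We work with $y=x^{[d]}$. Let $c_{i_1\dots i_m}$ be the entries of $\cB$, and put
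\[
G_i(y)=\sum_{i_2,\dots,i_m}c_{ii_2\dots i_m}(y_{i_2}\cdots y_{i_m})^{1/d},\qquad f(y)=y-G(y)-b=F(x).
\]
Then $G(y)=By+N(y)$, where $B=E-A\ge0$ and $N$ collects the terms in which $i_2,\dots,i_m$ are not all equal. Both $G$ and $N$ are continuous, non-decreasing and positively homogeneous of degree one on $\mathbb R^n_+$.

The solutions of (\ref{tcp}) correspond to the fixed points of
\[
T_b(y)=\max\{0,\,b+G(y)\}.
\]
This non-decreasing mapping sends the box $[0,\beta/\gamma]^n$ into itself. Hence $T_b^k(0)$ increases to a fixed point $y^*(b)$ in the box, and $y^*(b)\le z$ whenever $z\ge T_b(z)$. This is the least solution, and we denote its support by $S(b)$. As a supremum of continuous non-decreasing functions of $b$, each $y_i^*(b)$ is non-decreasing and lower semicontinuous.

\begin{definition}
The \emph{margin} of an index $i\in S(b)$ is $\delta_i=\sup\{\delta\ge0\mid i\in S(b-\delta\one)\}$.
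\end{definition}

By lower semicontinuity and $y^*(b-\beta\one)=0$, we always have $0<\delta_i\le\beta$. No margin is required of the indices outside $S(b)$.

The following scheme contains both methods of \cite{LCG}. We leave out the stopping test, which only truncates the sequence.

\medskip\noindent
\textbf{Algorithm 1. (Lower Dimensional Linear Equations with Componentwise Steps)}
\begin{itemize}
\item[] \textbf{Initial.} Let $y^{(0)}=0$, $I_{-1}=\emptyset$ and $k=0$.
\item[] \textbf{Step 1.} Let $I_k=I_{k-1}\cup\{i\mid f_i(y^{(k)})<0\}$.
\item[] \textbf{Step 2.} Choose a diagonal matrix $\Theta_k$ with entries $\theta_i^{(k)}\in[0,1]$, $i\in I_k$. Solve
\begin{equation}\label{step}
A_{I_k}\big(y^{(k+1)}-y^{(k)}\big)_{I_k}=-\Theta_kf_{I_k}(y^{(k)})
\end{equation}
and put $y_i^{(k+1)}=0$ for $i\notin I_k$. Increase $k$ by one and return to Step 1.
\end{itemize}

Let $\alpha\in(0,1]$. A run has \emph{steps at least $\alpha$} if $\theta_i^{(k)}\ge\alpha$ for all $k$ and all $i\in I_{k-1}$. It has \emph{steps at most $\alpha$} if $\theta_i^{(k)}\le\alpha$ for all $k$ and all $i\in I_k$. Its \emph{identification time} is
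\[
\bar k=\inf\{k\ge0\mid I_k=S(b)\}.
\]

\begin{remark}
Started from zero with parameters $\alpha_k\in(\alpha_{\min},1)$, both methods of \cite{LCG} are runs with steps at least $\alpha_{\min}$. Their index sets are nested, so they agree with those of Step 1. The first method has $\Theta_k=\alpha_kE$. The second uses the right hand side $-\alpha_kF_i-\epsilon_i$ in (\ref{step}). Here $\epsilon_i$ is either zero or the projection of $r_i(y^{(k)})-r_i(y^{(k-1)})$ onto the interval $[(1-\alpha_k)F_i,-\alpha_kF_i]$, and
\[
r(y)=\tfrac1d\big(f(y)+b\big)-Ay=-\big(1-\tfrac1d\big)Ay-\tfrac1dN(y).
\]
The projection gives $\theta_i^{(k)}\in[0,1]$. If $i\in I_{k-1}$, neither $(Ay)_i$ nor $N_i(y)$ has decreased in the preceding iteration. Thus $\epsilon_i\le0$ and $\theta_i^{(k)}\ge\alpha_k$.
\end{remark}

The next proposition adapts the monotonicity arguments of \cite{LCG} and the termwise comparison of \cite[Theorem 10]{Guo}.

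\begin{proposition}\label{prop:basic}
Every run of Algorithm 1 has the following properties.
\begin{itemize}
\item[(i)] $f_{I_k}(y^{(k)})\le0$, $\ 0\le y^{(k)}\le y^{(k+1)}\le y^*(b)$ and $I_k\subseteq S(b)$.
\item[(ii)] If the steps are at least $\alpha$, then
$y_i^{(k+1)}\ge(1-\alpha)y_i^{(k)}+\alpha\big(b_i+G_i(y^{(k)})\big)$ for $i\in I_{k-1}$.
\item[(iii)] If $\hat y^{(k)}$ and $\hat I_k$ belong to the run with $\Theta_k\equiv E$, then $y^{(k)}\le\hat y^{(k)}$ and $I_k\subseteq\hat I_k$.
\end{itemize}
\end{proposition}

\begin{proof}
Write $y^*=y^*(b)$ and $I=I_k$. Assume that $0\le y^{(k)}\le y^*$, $f_{I_{k-1}}(y^{(k)})\le0$ and $I_{k-1}\subseteq S(b)$, as is the case for $k=0$. Then $f_I(y^{(k)})\le0$. For $i\in I\setminus I_{k-1}$ we have
\[
y_i^*\ge b_i+G_i(y^{(k)})=-f_i(y^{(k)})>0,
\]
so $I\subseteq S(b)$. Since $A_I^{-1}=\sum_{j\ge0}B_I^j\ge E$, equation (\ref{step}) gives
$y_I^{(k+1)}\ge y_I^{(k)}-\Theta_kf_I(y^{(k)})\ge y_I^{(k)}$. This proves monotonicity and (ii). Since $\Theta_k\le E$, it also gives
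\begin{equation}\label{upperstep}
A_Iy_I^{(k+1)}\le b_I+N_I(y^{(k)}).
\end{equation}
The right hand side is at most $b_I+N_I(y^{(k+1)})$, so $f_I(y^{(k+1)})\le0$. It is also at most $b_I+N_I(y^*)\le(Ay^*)_I\le A_Iy_I^*$, so $y^{(k+1)}\le y^*$. This completes the induction for (i) and (ii).

For (iii), assume that $y^{(k)}\le\hat y^{(k)}$ and $I_{k-1}\subseteq\hat I_{k-1}$. If $i\in I\setminus\hat I_{k-1}$, both iterates vanish at $i$, and $f_i(\hat y^{(k)})\le f_i(y^{(k)})<0$. Thus $I\subseteq\hat I_k$. The right hand side of (\ref{upperstep}) is then at most $b_I+N_I(\hat y^{(k)})=(A\hat y^{(k+1)})_I\le A_I\hat y_I^{(k+1)}$, whence $y^{(k+1)}\le\hat y^{(k+1)}$.
\end{proof}

The best choice of the steps is left open in \cite{LCG}. By (iii), unit steps are optimal both for $\bar k$ and for the componentwise error. This comparison does not concern the residuals, on which the experiments of \cite{LCG} are based.

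It is well known that $G$ is concave. The next lemma gives a stronger property on the unit box, and it is the source of the square root in our bounds.

\begin{lemma}\label{lem:concave}
Let $\rho=1-\gamma$ and $p,q\in[0,1]^n$. Define the path $w(t)$ by
\begin{equation}\label{path}
w_j(t)=\log\big((1-t)e^{p_j}+te^{q_j}\big),\qquad 0\le t\le1.
\end{equation}
Then $\exp\big(G_i(w(t))/\rho\big)$ is a concave function of $t$ for every $i$.
\end{lemma}

\begin{proof}
By continuity we may assume that $p,q>0$. Then $0<w_j\le1$ and $w_j''=-(w_j')^2$. The functions $s_j=w_j'/w_j$ satisfy $s_j'=-(1+w_j)s_j^2$.

Consider one term $g=(w_{i_2}\cdots w_{i_m})^{1/d}$, and let $\langle\cdot\rangle$ denote the average over the $d$ indices $j=i_2,\dots,i_m$. We have $g'=g\langle s\rangle$ and $g''=g\langle s\rangle^2-g\langle(1+w)s^2\rangle$. Therefore
\[
(e^g)''=ge^g\Big((1+g)\langle s\rangle^2-\langle(1+w)s^2\rangle\Big).
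\]
The function $\zeta\mapsto1/(1+e^\zeta)$ is concave for $\zeta\le0$. Jensen's inequality at the points $\log w_j$ gives $\langle1/(1+w)\rangle\le1/(1+g)$, which is known as Henrici's inequality. By the Cauchy--Schwarz inequality,
\[
\langle s\rangle^2\le\langle(1+w)s^2\rangle\Big\langle\frac1{1+w}\Big\rangle\le\frac{\langle(1+w)s^2\rangle}{1+g}.
\]
Hence $e^g$ is concave.

Finally, $\exp(G_i/\rho)$ is a product of such functions $e^g$ raised to the powers $c_{ii_2\dots i_m}/\rho$. These powers are nonnegative and their sum is at most one. A product of this form is a concave non-decreasing function of its positive factors, and the lemma follows.
\end{proof}

We use the path (\ref{path}) as a moving lower bound for the iterates.

\begin{lemma}\label{lem:stage}
Consider a run with steps at least $\alpha$. Let $\delta>0$ and $J\subseteq I_k$. Suppose that $0\le p\le q\le\one$, that $q$ vanishes outside $J$, and that
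\[
f_J(p)\le-\delta\one,\qquad f_J(q)\le-\delta\one,\qquad p\le y^{(k)}.
\]
Then $y^{(k+1+L)}\ge q$, where $L=\big\lceil 6.7/(\alpha\sqrt{\gamma\delta})\big\rceil$.
\end{lemma}

\begin{proof}
Fix $i\in J$ and $t\in[0,1]$. Put $v=q_i-p_i\in[0,1]$ and $\Lambda(s)=\log(1-t+te^{sv})$, so that $w_i(t)=p_i+\Lambda(1)$. We have $b_i+G_i(p)\ge p_i+\delta$ and $b_i+G_i(q)\ge q_i+\delta$. Lemma~\ref{lem:concave} therefore yields
\[
b_i+G_i(w(t))\ge\delta+p_i+\rho\Lambda(1/\rho).
\]
Moreover, $\Lambda(0)=0$, and for $s\ge0$,
\[
\Lambda''(s)=\frac{t(1-t)v^2e^{sv}}{(1-t+te^{sv})^2}\ge t(1-t)v^2e^{-s}.
\]
Using the tangent of $\Lambda$ at $1$ and $\int_0^1se^{-s}ds=1-2/e>1/4$, we get
\[
\rho\Lambda(1/\rho)-\Lambda(1)\ge\gamma\big(\Lambda'(1)-\Lambda(1)\big)=\gamma\int_0^1s\Lambda''(s)\,ds\ge\frac\gamma4t(1-t)v^2 .
\]
Consequently,
\begin{equation}\label{gain}
b_i+G_i(w(t))\ge w_i(t)+\delta+\frac\gamma4t(1-t)v^2.
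\end{equation}

Let $h=\pi/(2L)$ and $t_j=\sin^2(jh)$ for $0\le j\le L$. Since $\frac\pi2\sqrt{18}<6.7$, we have $18h^2\le\alpha^2\gamma\delta$. For $j<L$,
\[
t_{j+1}-t_j=\sin h\,\sin(2jh+h)\le2h\sqrt{t_j(1-t_j)}+h^2 .
\]
Also $0\le w_i'\le e^v-1\le2v$. With the arithmetic-geometric mean inequality this gives
\begin{align*}
w_i(t_{j+1})-w_i(t_j)&\le4hv\sqrt{t_j(1-t_j)}+2h^2\\
&\le\frac{\alpha\gamma}4t_j(1-t_j)v^2+\frac{16h^2}{\alpha\gamma}+2h^2
\le\alpha\Big(\delta+\frac\gamma4t_j(1-t_j)v^2\Big).
\end{align*}
In view of (\ref{gain}),
\[
w_i(t_{j+1})\le(1-\alpha)w_i(t_j)+\alpha\big(b_i+G_i(w(t_j))\big),\qquad i\in J.
\]
The components of $w$ outside $J$ are zero, and $y^{(k+1)}\ge p=w(t_0)$. Proposition~\ref{prop:basic}(ii) now shows by induction that $y^{(k+1+j)}\ge w(t_j)$. For $j=L$ this is the assertion.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{th:upper}
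Suppose that $\cA$ is $\gamma$-dominant and $b\le\beta\one$. Every run of Algorithm 1 with steps at least $\alpha$ satisfies
\begin{equation}\label{main}
\bar k\le\frac9{\alpha\gamma}\sum_{i\in S(b)}\sqrt{\frac\beta{\delta_i}} .
\end{equation}
Moreover, for every $k\ge1$,
\begin{equation}\label{back}
y^*(b-\varepsilon_k\one)\le y^{(k)}\le y^*(b),\qquad\text{where}\quad\varepsilon_k=\frac{81n^2\beta}{(\alpha\gamma k)^2}.
\end{equation}
In particular, $y^{(k)}$ converges to the least solution.
\end{theorem}

\begin{proof}
Multiplying $b$ by a positive number multiplies the iterates and the margins by that number. So we may assume that $\beta=\gamma$, and then $y^{(k)}\le\one$.

Call a triple $(J,p,k)$ \emph{$\delta$-valid} if $J\subseteq I_k$, $0\le p\le y^{(k)}$, $p$ vanishes outside $J$ and $f_J(p)\le-\delta\one$. A triple stays valid when $\delta$ is decreased, and $(\emptyset,0,0)$ is valid for every $\delta>0$.

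We describe one \emph{stage}, starting from a $\delta$-valid triple. Starting at $p$, iterate the mapping that sends $z$ to the vector equal to $b-\delta\one+G(z)$ on $J$ and to zero elsewhere. The sequence is non-decreasing and bounded by $\one$. Its limit $q$ satisfies $p\le q\le\one$ and $f_J(q)=-\delta\one$. By Lemma~\ref{lem:stage}, $y^{(k')}\ge q$ for some $k'$ with
\begin{equation}\label{cost}
0\le k'-k\le2+\frac{6.7}{\alpha\sqrt{\gamma\delta}}.
\end{equation}
If $J=\emptyset$, then $q=0$ and we take $k'=k$. There are two cases.
\begin{itemize}
\item[(a)] $f_i(q)\ge-\delta$ for all $i\notin J$. Then $q$ is a fixed point of $T_{b-\delta\one}$. Hence $y^*(b-\delta\one)\le q\le y^{(k')}$ and $S(b-\delta\one)\subseteq J$.
\item[(b)] $f_i(q)<-\delta$ for some $i\notin J$. If $i\notin I_{k'-1}$, then $y_i^{(k')}=q_i=0$ and $f_i(y^{(k')})\le f_i(q)<0$. So $i\in I_{k'}$ in any event, and $(J\cup\{i\},q,k')$ is $\delta$-valid.
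\end{itemize}

To prove (\ref{main}), arrange the margins as $\delta_{(1)}\ge\dots\ge\delta_{(s)}$, where $s=|S(b)|$. Start from $(\emptyset,0,0)$ and use $\delta=0.95\,\delta_{(j)}$ in stage $j$. At the beginning of that stage $|J|=j-1$, whereas $|S(b-\delta\one)|\ge j$. So case (b) occurs. After $s$ stages the index set has at least $s$ elements and hence equals $S(b)$. Since $6.7/\sqrt{0.95}<7$ and $\alpha\sqrt{\gamma\delta_{(j)}}\le1$, stage $j$ takes at most $9/(\alpha\sqrt{\gamma\delta_{(j)}})$ iterations by (\ref{cost}). Summation gives (\ref{main}).

The upper bound in (\ref{back}) is part of Proposition~\ref{prop:basic}. The lower bound is trivial if $\varepsilon_k\ge\beta$. Otherwise use $\delta=\varepsilon_k$ in every stage. Case (a) occurs within $n+1$ stages, and the first stage takes no iteration. The total number of iterations is thus at most $9n/(\alpha\sqrt{\gamma\varepsilon_k})=k$, which proves (\ref{back}). Convergence follows from the lower semicontinuity of $y^*$.
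\end{proof}

The singularity $\delta^{-1/2}$ in (\ref{main}) is integrable. This leads to a polynomial bound in the sense of smoothed analysis \cite{ST}.

\begin{corollary}\label{cor:random}
Let $\cA$ be $\gamma$-dominant and $\sigma>0$. Let $b\le\beta\one$ be a random vector such that
\[
\mathbb P(b\in\Omega)-\mathbb P(b-s\one\in\Omega)\le s/\sigma\qquad\text{for all open sets $\Omega$ and all $s>0$}.
\]
If the steps are at least $\alpha$, then $\mathbb E\,\bar k\le18n(\alpha\gamma)^{-1}\sqrt{\beta/\sigma}$.
\end{corollary}

\begin{proof}
The set $\Omega_i=\{b\mid i\in S(b)\}$ is open, and $b-s\one\in\Omega_i$ implies $b\in\Omega_i$. If $i\in S(b)$ and $\delta_i<s$, then $b\in\Omega_i$ but $b-s\one\notin\Omega_i$. This has probability at most $s/\sigma$. Reading $\delta_i^{-1/2}$ as zero for $i\notin S(b)$, we obtain
\[
\mathbb E\,\delta_i^{-1/2}\le\int_0^\infty\min\Big\{1,\frac1{\sigma t^2}\Big\}dt=\frac2{\sqrt\sigma}.
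\]
It remains to take expectations in (\ref{main}).
\end{proof}

The condition on the distribution holds for $b=b^0+\tau\one$ with $\tau$ uniform on $[0,\sigma]$. It also holds when the $b_i$ are independent and uniform on intervals of length $n\sigma$.

\section{Sharpness of the Bounds}\label{sec:sharp}

From now on $m\ge3$. We specify a problem by listing its \emph{rows} in the form $y_i\leftarrow b_i+G_i(y)$. A row may be any constant plus a nonnegative combination of terms $(y_{i_2}\cdots y_{i_m})^{1/d}$, and a single variable is such a term. The tensor is $\gamma$-dominant if in each row the coefficients of the nonconstant terms add up to at most $1-\gamma$.

Algorithm 1 treats the linear terms implicitly. The following device removes them from the majorization matrix, so that it suffices to study the damped Jacobi sequence
\begin{equation}\label{jacobi}
z^{(0)}=0,\qquad z^{(k+1)}=(1-\alpha)z^{(k)}+\alpha T_b(z^{(k)}).
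\end{equation}
By induction and the monotonicity of $T_b$, this sequence satisfies
\begin{equation}\label{sub}
z^{(k)}\le z^{(k+1)}\le T_b(z^{(k)})\le y^*(b).
\end{equation}

\begin{definition}
The \emph{double} of a problem of dimension $n$ is the following problem of dimension $2n$. In each term $(y_{i_2}\cdots y_{i_m})^{1/d}$ of row $i$, replace the last factor by $y_{n+i_m}$. Use the result both as row $i$ and as row $n+i$.
\end{definition}

\begin{lemma}\label{lem:double}
The double of a $\gamma$-dominant problem is $\gamma$-dominant, and its least solution is $(y^*(b),y^*(b))$. In a run on the double with steps at most $\alpha$, an index $i\in[n]$ can belong to $I_k$ only if $b_i+G_i(z^{(k)})>0$.
\end{lemma}

\begin{proof}
Doubling does not change the coefficients. The fixed point mapping $T'$ of the double satisfies $T'(z,z)=(T_b(z),T_b(z))$, which gives the least solution. As $d\ge2$, every term of the double contains two different variables, so the majorization matrix is $E$. By (\ref{step}) and Proposition~\ref{prop:basic}(i),
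$y^{(k+1)}\le(1-\alpha)y^{(k)}+\alpha T'(y^{(k)})$. Hence $y^{(k)}\le(z^{(k)},z^{(k)})$ for all $k$. If $i$ enters the index set at an iteration $l\le k$, then row $i$ is positive at $y^{(l)}$, and therefore also at $(z^{(k)},z^{(k)})$.
\end{proof}

The example below is a chain of near tangencies, each of which sets off the next.

\begin{theorem}\label{th:sharp}
Let $m\ge3$, $n\ge10$, $0<\gamma\le1/3$ and $0<\delta\le10^{-6}\beta$. There are a $\gamma$-dominant $\cA\in\mathcal T(m,n)$ and a vector $b^0$ with the following property. For every $b=b^0+\tau\one$ with $0\le\tau\le\delta$, we have $b\le\beta\one$ and $S(b)=S(b^0)$, and every run with steps at most $\alpha$ satisfies
\[
\bar k\ge10^{-6}\,\frac n{\alpha\gamma}\sqrt{\frac\beta\delta}.
\]
\end{theorem}

\begin{proof}
By homogeneity we may take $\beta=2\gamma$. Put
\[
\varepsilon=\delta/\gamma,\qquad U=\sqrt\varepsilon,\qquad\mu=648U,\qquad\nu=\lfloor d/2\rfloor/d,\qquad a=(\nu/12)^{1/(1-\nu)}.
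\]
Then $\mu\le1$, $\nu\in[1/3,1/2]$, $a\in[36^{-2},1/24]$ and $\nu a^{\nu-1}=12$. The weighted arithmetic-geometric mean inequality and Taylor's formula give, for $u,v,y\ge0$,
\begin{align}
v^\nu y^{1-\nu}&\le12v+(a^\nu-12a)y,\label{tangent}\\
(a+u/4)^\nu&\ge a^\nu+3u-\frac{3(1-\nu)}{8a}u^2\ge a^\nu+3u-324u^2.\label{taylor}
\end{align}

Let $r=\lfloor(n-2)/4\rfloor\ge2$. We use the variables $y_0$ and $u_j,v_j$ for $j\in[r]$, and we write $u_0$ for $Uy_0$. The rows for $\tau=0$ are
\begin{align*}
y_0&\leftarrow\gamma+(1-\gamma)y_0,\\
v_j&\leftarrow ay_0+u_j/4,\\
u_j&\leftarrow(1-3\gamma)u_j+\gamma\big(v_j^\nu y_0^{1-\nu}+\mu u_{j-1}-a^\nu-\mu U/2\big).
\end{align*}
In general $\tau$ is added to every row. The term $v_j^\nu y_0^{1-\nu}$ is allowed because $\nu d$ is an integer. The coefficient sums are at most $1-\gamma$, and the constants are at most $\gamma+\delta\le\beta$. The required problem is the double of this one, which has dimension $4r+2$, padded to dimension $n$ with rows $y_i\leftarrow-1+\tau$. The padding variables stay zero.

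We first determine the support. At the least solution, $y_0\ge1$, $u_0\ge U$ and $v_j\ge a+u_j/4$. If $u_{j-1}\ge U$, the row of $u_j$ and (\ref{taylor}) give
\[
u_j\ge u_j+324\gamma(U^2-u_j^2),
\]
so $u_j\ge U$. Thus all $2r+1$ variables are positive for every $\tau\in[0,\delta]$.

Next we follow the sequence (\ref{jacobi}). By (\ref{sub}), each of its members satisfies $y_0\le1+\varepsilon$ and $v_j\le ay_0+u_j/4+\varepsilon$. By (\ref{tangent}),
\[
v_j^\nu y_0^{1-\nu}\le a^\nu y_0+3u_j+12\varepsilon\le a^\nu+3u_j+13\varepsilon .
\]
Since $\mu U/4=162\varepsilon$, the value of the row of $u_j$, including $\tau$, is at most
\begin{equation}\label{rowbound}
u_j+\gamma\big(14\varepsilon+\mu u_{j-1}-\mu U/2\big)\le u_j+\gamma\mu\big(u_{j-1}-U/4\big).
\end{equation}
It follows that
\begin{equation}\label{front}
u_j^{(k+1)}\le u_j^{(k)}+\alpha\gamma\mu\max\big\{0,\,u_{j-1}^{(k)}-U/4\big\}.
\end{equation}
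As $u_0^{(k)}\le2U$, induction on $k$ gives, for $j\ge1$,
\[
u_j^{(k)}\le2U\binom kj(\alpha\gamma\mu)^j\le2U\big(3k\alpha\gamma\mu/j\big)^j.
\]
Let $k_0=(r-1)/(24\alpha\gamma\mu)$. For all $k\le k_0$ we get $u_{r-1}^{(k)}\le U/4$. For these $k$, (\ref{front}) shows that $u_r^{(k)}=0$, and (\ref{rowbound}) shows that the row of $u_r$ is nonpositive. By Lemma~\ref{lem:double}, $\bar k>k_0$. Finally, $r-1\ge n/13$, $\mu=648\sqrt{2\delta/\beta}$ and $13\cdot24\cdot648\sqrt2<10^6$.
\end{proof}

\begin{remark}
Consider the run with $\Theta_k\equiv\alpha E$, to which both theorems apply. For $\tau=\delta$ all margins are at least $\delta$, so (\ref{main}) is attained up to an absolute constant. For the same $\tau$, the inequality $y^{(k)}\ge y^*(b-\delta\one)$ fails as long as $k<\bar k$. Hence $\varepsilon_k$ in (\ref{back}) cannot be improved by more than an absolute constant. Taking $\tau$ uniform on $[0,\delta]$ shows the same for Corollary~\ref{cor:random}.
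\end{remark}

\section{Problems with Integer Data}\label{sec:int}

In this section we bound $\bar k$ in terms of the size of the data alone. For the upper bound we need the following theorem of Jeronimo, Perrucci and Tsigaridas \cite[Theorem 1]{JPT}, applied to a connected component that contains a minimizer.

\begin{lemma}\label{lem:jpt}
Let $X\subset\mathbb R^{n'}$, $n'\ge2$, be a nonempty compact set defined by $s$ polynomial equations and nonstrict inequalities. Suppose that these polynomials and a polynomial $g$ have degrees at most an even number $D$ and integer coefficients of absolute value at most $H'$. If $\min_Xg\ne0$, then
\[
\big|\min_Xg\big|\ge\Big(2^{4-n'/2}\max\{H',2n'+2s\}\,D^{n'}\Big)^{-n'2^{n'}D^{n'}}.
\]
\end{lemma}

\begin{theorem}\label{th:intupper}
There is an absolute constant $C$ with the following property. Suppose that $\cA\in\mathcal T(m,n)$ is a strong M-tensor and that the entries of $\cA$ and $b$ are integers of absolute value at most $H$, where $H\ge2$. Then every run with steps at least $\alpha$ satisfies
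$\bar k\le\alpha^{-1}H^{m^{Cn}}$.
\end{theorem}

\begin{proof}
All constants implied by $O(\cdot)$ are absolute. The polynomials $(\cA x^{m-1})_i$ have coefficients of absolute value at most $d!\,H$. The number
\[
t^*=\max\{t\ge0\mid\cA\xi^{m-1}\ge t\one\text{ for some }0\le\xi\le\one\}
\]
is positive, so $t^*\ge H^{-m^{O(n)}}$ by Lemma~\ref{lem:jpt}. For a maximizer $\xi$ we have $t^*\le\lambda_i=a_{i\dots i}\xi_i^d\le H$, and in particular $\xi>0$. By (\ref{scale}), Theorem~\ref{th:upper} applies to the problem scaled by $\xi$, with $\gamma=t^*/(2H)$ and $\beta=H/t^*$. The least solution $x^*$ of the original problem lies in $[0,R]^n$, where $R=\lceil\beta/\gamma\rceil\le H^{m^{O(n)}}$.

For $i$ in the support of $x^*$, let
\[
\eta_i=\min\{\eta\in[0,H]\mid\cA x^{m-1}+\eta\one\ge b\text{ for some }x\in[0,R]^n\text{ with }x_i=0\}.
\]
The pair $x=0$, $\eta=H$ is admissible. Every $x\ge0$ with $\cA x^{m-1}\ge b$ satisfies $x\ge x^*$, so $\eta_i>0$. Lemma~\ref{lem:jpt} gives $\eta_i\ge H^{-m^{O(n)}}$.

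Let $0\le\delta<\eta_i/H$. Subtracting $\delta\one$ from the scaled right hand side amounts to subtracting $\delta\lambda_j\le\delta H$ from each $b_j$. The least solution $x$ of the resulting problem satisfies $x\le x^*$ and $\cA x^{m-1}+\delta H\one\ge b$. Hence $x_i>0$. So the margins of the scaled problem satisfy $\delta_i\ge\eta_i/H$, and the theorem follows from (\ref{main}).
\end{proof}

For the lower bound we must produce a doubly exponentially small positive number. Since every row is non-decreasing in the variables, we carry a number and its negative separately, as is customary in monotone circuits. Both can be updated exactly because of the identity
\begin{equation}\label{identity}
(5\zeta-4+3t)(5\zeta-4-3t)=(5-4\zeta)^2\qquad\text{whenever }\zeta^2=1+t^2.
\end{equation}
It expresses $5-4\zeta$ as the geometric mean of two quantities in which $\zeta$ has a positive coefficient.

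The geometric mean of two variables is not an allowed term when $d$ is odd. The next lemma supplies it for all $d\ge2$.

\begin{lemma}\label{lem:root}
Given variables $a,a'$, introduce two new variables with the rows
\[
v\leftarrow\tfrac12\big(aa'w^{d-2}\big)^{1/d}-2^{-d},\qquad w\leftarrow2^{-d-1}+v/2,
\]
and write $[a,a']$ for $2^dw$. At every point with $0\le y\le T_b(y)$ we have
$[a,a']\le\max\{\frac12,\sqrt{aa'}\}$. Equality holds at every fixed point of $T_b$.
\end{lemma}

\begin{proof}
Eliminating $v$ gives $w\le\max\{2^{-d-1},\frac14(aa'w^{d-2})^{1/d}\}$, with equality at a fixed point. For $w>0$, the difference $w-\frac14(aa'w^{d-2})^{1/d}$ has the same sign as $2^dw-\sqrt{aa'}$. Both assertions follow.
\end{proof}

\begin{theorem}\label{th:intlower}
Let $m\ge3$, $r\ge1$ and $M\ge4$ be integers, and let $n=14r+12$. There are a $\frac12$-dominant $\cA\in\mathcal T(m,n)$ and a vector $b$ such that every run of Algorithm 1 satisfies
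\[
\bar k>M^{2^{r-1}}.
\]
After multiplication by a common positive integer, which does not change the runs, the entries of $\cA$ and $b$ are integers of absolute value at most $2^{4m+20}M^2$.
\end{theorem}

\begin{proof}
Let $K=2^{d+5}$, $t_0=1/M$ and $t_{j+1}=\big(\sqrt{1+t_j^2}-1\big)/K$. Then $0<t_j\le1/4$ and
\begin{equation}\label{tj}
\frac{t_j^2}{3K}\le t_{j+1}\le\frac{t_j^2}{2K},\qquad t_j\le M^{-2^j},\qquad t_{j+1}^2=\frac{t_j^2}{K^2}-\frac{2t_{j+1}}K.
\end{equation}

We start with the row $y_0\leftarrow K^2$. For a variable $a$ we write $[a]=[a,y_0]/K$. Each distinct bracket below brings one pair of variables from Lemma~\ref{lem:root}. At a fixed point with $a\ge1$ we have $[a]=\sqrt a$. For $0\le j<r$ we introduce variables $P_j,Y_j^+,Y_j^-$, and we use the abbreviations
\[
\ell_0^\pm=\pm\frac1M,\qquad\ell_{j+1}^+=\frac{[P_j]-1}K,\qquad\ell_{j+1}^-=\frac{[Y_j^+,Y_j^-]-1}{4K}.
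\]
All $\ell_j^\pm$ are affine functions of the variables with nonnegative coefficients. With three more variables $W,u,\omega$, the remaining rows are
\begin{gather*}
P_0\leftarrow1+\frac1{M^2},\qquad P_j\leftarrow1+\frac{P_{j-1}-1}{K^2}+\frac{2\ell_j^-}K\quad(1\le j<r),\\
Y_j^\pm\leftarrow5[P_j]-4+3\ell_j^\pm\quad(0\le j<r),\\
W\leftarrow1+\frac u2,\qquad u\leftarrow4[W]-4+\ell_r^+,\qquad\omega\leftarrow\frac u4+\frac{\ell_{r-1}^-}{4K}.
\end{gather*}
There are $7r+6$ variables, and the required problem is the double of this one.

Each expression $[a]$ or $[a,a']/K$ is a single variable with coefficient $1/32$. So every row has coefficient sum at most $1/2$. All data have absolute value at most $K^2$ and become integers when multiplied by $16K^2M^2$. Since $16K^4=2^{4m+20}$, the claim about the data holds.

We now compute the least solution. We claim that
\begin{equation}\label{values}
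\ell_j^\pm=\pm t_j\quad(0\le j\le r),\qquad P_j=1+t_j^2\quad(0\le j<r).
\end{equation}
This is clear for $j=0$. Assume it for some $j<r$ and put $\zeta=\sqrt{1+t_j^2}\in[1,9/8]$. Then $[P_j]=\zeta$, so $\ell_{j+1}^+=t_{j+1}$ and $Y_j^\pm=5\zeta-4\pm3t_j>0$. Since $5-4\zeta\ge1/2$, identity (\ref{identity}) and Lemma~\ref{lem:root} give $[Y_j^+,Y_j^-]=5-4\zeta$. Hence $\ell_{j+1}^-=-t_{j+1}$. If $j+1<r$, the last relation in (\ref{tj}) gives $P_{j+1}=1+t_{j+1}^2$. This proves (\ref{values}).

Put $s=[W]=\sqrt W\ge1$. The rows of $W$ and $u$ give $u=2(s^2-1)=4(s-1)+t_r$, that is, $2(s-1)^2=t_r$. By (\ref{tj}),
\[
u>\sqrt{8t_r}\ge t_{r-1}\sqrt{8/(3K)}>t_{r-1}/K .
\]
Thus $\omega$ is positive at the least solution.

Finally, consider the sequence (\ref{jacobi}) with $\alpha=1$. By (\ref{sub}) and (\ref{values}), each of its members satisfies
\[
\ell_r^+\le t_r,\qquad\ell_{r-1}^-\le-t_{r-1},\qquad y_0\le K^2,\qquad W\le1+u/2.
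\]
By Lemma~\ref{lem:root}, it also satisfies $[W]\le\sqrt{1+u/2}\le1+u/4$. Therefore $u^{(k+1)}\le u^{(k)}+t_r$, and so $u^{(k)}\le kt_r$. The row of $\omega$ can be positive at $z^{(k)}$ only if $kt_r>t_{r-1}/K$. Every run has steps at most one, so Lemma~\ref{lem:double} and (\ref{tj}) give
\[
\bar k>\frac{t_{r-1}}{Kt_r}\ge\frac2{t_{r-1}}>M^{2^{r-1}}.\qedhere
\]
\end{proof}

\begin{remark}
Fix $m\ge3$ and a lower bound $\alpha$ for the steps. If $H\ge2^{8m+44}$, we can choose $M\ge H^{1/4}$ with $2^{4m+20}M^2\le H$. After padding, Theorem~\ref{th:intlower} gives $\bar k>H^{2^{r-3}}$ with $r=\lfloor(n-12)/14\rfloor$ for every $n\ge26$. Together with Theorem~\ref{th:intupper}, this shows that the worst identification time is $H^{2^{\Theta(n)}}$ as $n\to\infty$. By contrast, unit steps identify the support within $n$ iterations when $m=2$ \cite{Ch} or $b\ge0$ \cite{Guo}. We have not determined the best constant in the top exponent.
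\end{remark}

\end{document}
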